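\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Online Mean-Field Neural Networks with Heavy-Tailed Learning Rates: Bounded Regret without Displacement Convexity}
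\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a two-layer neural network trained online by noisy gradient descent. Its mean-field limit is known to have bounded static regret under displacement convexity. Without that assumption, the known bounds grow linearly in time. We show that the regret is bounded by a constant if each neuron draws its learning rate, once and for all, from a Pareto law of small index. The bound holds for every data path, on every time interval, and at every positive temperature and weight decay. Heavy tails are necessary: there is a network for which every law of learning rates with finite variance suffers linear regret. The upper bound rests on a differential inequality in the learning rate. The same inequality gives sublinear regret at finite width in discrete time, vanishing average regret for the Langevin iteration with one random step size on smooth non-convex losses, and global exponential convergence in zero-sum games.
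\\[2ex]
\noindent\textbf{Keywords}: Online learning, mean-field Langevin dynamics, non-convex regret, random learning rates, zero-sum games.
\\[2ex]
\noindent\textbf{Mathematics Subject Classification}: 60J60, 68T07, 68W27, 35Q84, 91A26.
\end{abstract}

\section{Introduction}

Many neural networks are trained on data that arrive one observation at a time. The cheapest way to do so is to predict, take a gradient step, and discard the observation. For convex models, this procedure performs asymptotically as well as the best fixed model in hindsight, whatever the data are. It is natural to ask for the same guarantee when the model is a network whose features move during training.

On a fixed dataset, mean-field theory overcomes the lack of convexity. The training objective of a wide two-layer network is convex in the distribution of its neurons, and noisy gradient descent converges to its minimizer at every positive temperature \citep{mei,nitanda,chizat}. The online problem has resisted this argument. Gradient descent moves the distribution in the Wasserstein geometry, and the usual proof of a regret bound needs convexity in that geometry. Under this assumption, called displacement convexity, \citet{guo} and \citet{bhz} prove that the static regret in continuous time is bounded. The assumption is guaranteed only when weight decay dominates the curvature of the neurons. For the general case, \citet{bhz} obtain explicit bounds that are linear in the horizon, for diffusion data and under a lower bound on the regularization parameters. They argue that sublinear regret should not be expected. They also ask for weaker conditions on the parameters, for lower bounds, and for extensions to discrete time and to other architectures.

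We show that linear regret is indeed unavoidable for their algorithm, and that it disappears after one change: the neurons should not all learn at the same speed. Each neuron receives a constant learning rate, drawn at initialization from a law $p$. No data are stored, and no neuron is reweighted or restarted. Our results are the following.
\begin{itemize}
\item[(1)] If $p$ is a Pareto law of sufficiently small index, the mean-field static regret is bounded by a constant (Theorem \ref{thm:main}). This holds for every measurable data path, on every interval, and for all positive values of the temperature and the weight decay. The constant has no explicit dependence on the dimension.

\item[(2)] Heavy tails cannot be avoided. Theorem \ref{thm:lower} gives a network on which every $p$ with finite variance has linear regret, and shows that the Pareto index must vanish with the temperature. With a common learning rate, the trained network can predict worse than the untrained one at all large times.

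\item[(3)] In a regularized zero-sum game, if both players use the dynamics in (1) with the same law $p$, their strategies converge exponentially fast to the equilibrium (Theorem \ref{thm:game}).

\item[(4)] A truncated Pareto law gives regret $O(T^{1-c})$, for some $c>0$, in discrete time and at finite width (Theorem \ref{thm:particle}). The proof does not use uniform-in-time propagation of chaos.

\item[(5)] For any fixed sequence of bounded smooth losses, and hence for any smooth architecture with bounded loss, the Langevin iteration with one randomly chosen constant step size has vanishing average regret (Theorem \ref{thm:single}).
\end{itemize}
Our constants are exponential in the inverse temperature, as are the usual constants of the offline theory. The exponent $c$ in (4) is correspondingly small.

The main step is an inequality that relates different learning rates. Let $R(\eta)$ be the regret of the neurons of rate $\eta$ on the linearized losses. We construct a bounded nondecreasing function $\Gamma\ge0$, depending on the data, such that
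\begin{equation}\label{eq:intro}
R(\eta)\le C\eta\,\Gamma'(\eta)-\Gamma(\eta)+C/\eta .
\end{equation}
A neuron profits from all variation in the data that is slower than itself, and $\Gamma(\eta)$ measures this profit. It may be harmed by variation on its own time scale, which $\eta\Gamma'(\eta)$ measures. Whatever harms one group of neurons therefore benefits all faster groups. Against the weight $\eta^{-1-1/C}$, the first two terms of \eqref{eq:intro} form an exact derivative, and the dependence on the horizon cancels.

Sublinear regret for non-convex losses is known for algorithms of a different kind. Exponential weights \citep{krichene} and perturbed leaders \citep{agarwal,suggala} reach regret of order $\sqrt T$ up to logarithms, and regularized leaders have bounded regret in continuous time \citep{kwon}. These methods keep the cumulative loss function and sample from it or minimize it globally. For gradient methods, the guarantees we know of concern stationarity \citep{hazan} or networks that stay near their linearization \citep{chen}. \citet{guo} treat non-convex losses by adding exploration and function queries on a grid.

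Several ideas used here have earlier sources. Giving each unit its own random learning rate was proposed and tested by \citet{blier}, with a log-uniform law, as a substitute for tuning. The principle that a bounded sequence is nearly stationary at a random time scale appears in \citet{drucker}, \citet{feige} and \citet{qiao}. \citet{schneider} average over window lengths to obtain no-regret algorithms with bounded recall. Our estimates use reflection coupling \citep{eberle}, the weighted $H^{-1}$ norm that linearizes the Wasserstein distance \citep{otto}, and a truncation in the manner of De Giorgi. The lower bounds exploit the transport of diffusing particles by a travelling wave, a well-known effect in physics \citep{jansons}.

Section \ref{sec:formulation} defines the model, and Section \ref{sec:properties} gives its basic properties. Section \ref{sec:mf} contains the mean-field results and Section \ref{sec:particle} the discrete-time results. Section \ref{sec:future} lists open problems. The proofs are in the appendix.

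{\bf Notation}. We write $\ang{\mu,f}=\int f\,d\mu$, and $\KL$ is the relative entropy. The gradient $\nabla$ acts on the parameter $\theta\in\R^d$, and a dot denotes a time derivative. For the Gaussian measure $\gamma$ defined below, $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(\gamma)$, and $\|\cdot\|_{L^1}$ is the norm of $L^1(\gamma)$. Densities are taken with respect to $\gamma$.

\section{Formulation}\label{sec:formulation}

The data are pairs $Z=(X,Y)\in\R^n\times\R$. We fix a feature map $\sigma:\R^n\times\R^d\to\R$, a loss $\ell(u,y)$, a weight decay $\lambda>0$ and a temperature $\beta>0$. Let $\gamma=\mathcal N(0,\frac\beta\lambda I_d)$, and let $p$ be a probability measure on $(0,\infty)$.

\subsection{Two-layer neural networks}
A network of width $N$ starts from independent parameters $\theta^i_0\sim\gamma$ and independent learning rates $\eta^i\sim p$. In round $k$, it predicts $\hat Y_k=\frac1N\sum_{i=1}^N\sigma(X_k,\theta^i_k)$. It then observes $Y_k$, computes the residual $r_k=\partial_u\ell(\hat Y_k,Y_k)$, and updates
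\begin{equation}\label{eq:sgd}
\theta^i_{k+1}=\theta^i_k-\eta^i\big[\lambda\theta^i_k+r_k\nabla\sigma(X_k,\theta^i_k)\big]+\sqrt{2\beta\eta^i}\,\xi^i_k ,
\end{equation}
where the $\xi^i_k$ are independent standard Gaussian vectors.

\subsection{Mean-field neural networks}
In continuous time, the data form an arbitrary Borel path $(Z_t)_{t\ge0}$. In the mean-field model, a neuron of rate $\eta$ solves
\begin{equation}\label{eq:mf}
d\theta^\eta_t=-\eta\big[\lambda\theta^\eta_t+r_t\nabla\sigma(X_t,\theta^\eta_t)\big]dt+\sqrt{2\beta\eta}\,dB_t,\qquad \theta^\eta_0\sim\gamma .
\end{equation}
Let $\rho^\eta_t$ be the law of $\theta_t^\eta$. All neurons belong to one network and share one residual:
\begin{equation}\label{eq:residual}
\rho_t=\int\rho^\eta_t\,p(d\eta),\qquad r_t=\partial_u\ell\big(\ang{\rho_t,\sigma(X_t,\cdot)},Y_t\big).
\end{equation}
For $p=\delta_1$ and the square loss, this is the dynamics of \citet{bhz}. We will use the following laws.

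\begin{definition}\label{def:pareto}
Let $a\ge0$ and $0<\eta_-<\eta_+\le\infty$, with $\eta_+<\infty$ if $a=0$. The Pareto law of index $a$ on $[\eta_-,\eta_+)$ has Lebesgue density proportional to $\eta^{-1-a}$ on this interval. Its truncation error is
\[
\varepsilon_p=\frac{a}{(\eta_+/\eta_-)^a-1}\quad(a>0),\qquad \varepsilon_p=\frac1{\log(\eta_+/\eta_-)}\quad(a=0).
\]
In particular, $\varepsilon_p=0$ when $\eta_+=\infty$.
\end{definition}

\subsection{Regret}
The free energy of a probability measure $\rho$ at $z=(x,y)$ is
\[
F(\rho,z)=\ell\big(\ang{\rho,\sigma(x,\cdot)},y\big)+\beta\KL(\rho\|\gamma).
\]
The last term combines the quadratic penalty and the entropy. For the square loss, $F$ differs from the free energy of \citet{bhz} by a quantity that does not depend on $\rho$.

\begin{definition}
The static regret on a bounded interval $I\subset[0,\infty)$ is
\[
\cR(I)=\sup_\nu\int_I\big[F(\rho_t,Z_t)-F(\nu,Z_t)\big]dt,
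\]
where $\nu$ ranges over the probability measures on $\R^d$.
\end{definition}
For random data, $\E[\cR([0,T])]$ is the average static regret of \citet{bhz}. We bound $\cR(I)$ path by path, so the data may also be chosen by an adversary who observes the network.

\section{Properties of the mean-field system}\label{sec:properties}

The following assumptions hold throughout.

\begin{assumption}\label{A:sigma}
The map $\sigma$ is Borel. For every $x$, we have $|\sigma(x,\cdot)|\le C_\sigma$ and $|\nabla\sigma(x,\cdot)|\le C_1$, and $\nabla\sigma(x,\cdot)$ is $C_2$-Lipschitz.
\end{assumption}

\begin{assumption}\label{A:loss}
The loss $\ell$ is Borel, and convex in $u\in[-C_\sigma,C_\sigma]$. On this interval, $\partial_u\ell(\cdot,y)$ is bounded by $C_\ell$ and Lipschitz, uniformly over the labels $y$ that occur.
\end{assumption}
This covers the square loss with bounded labels and the logistic loss. Set
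\[
M_0=\frac{C_\ell C_\sigma}{\beta},\qquad M_1=\frac{C_\ell C_1}{\sqrt{\beta\lambda}},\qquad M_2=\frac{C_\ell C_2}{\lambda},\qquad \Lambda=(2+M_2)\,e^{M_0+M_1^2}.
\]
The letter $C$ denotes a constant in $[1,\Lambda^c]$, with $c$ universal, whose value may change at each occurrence.

Replacing $\theta$ by $\sqrt{\lambda/\beta}\,\theta$, $\ell$ by $\ell/\beta$, and $\eta$ by $\lambda\eta$ reduces both \eqref{eq:sgd} and \eqref{eq:mf} to the case $\beta=\lambda=1$, and divides $F$ by $\beta$. We state theorems in the original units, and all lemmas and propositions in these normalized units. Then $\gamma$ is the standard Gaussian measure, and $r_t\sigma(X_t,\cdot)$ belongs to the convex set
\[
\cV=\big\{V\in C^1(\R^d):\ |V|\le M_0,\ |\nabla V|\le M_1,\ \Lip(\nabla V)\le M_2\big\}.
\]

\subsection{Mixing for a prescribed potential}
A \emph{potential path} is a jointly Borel family $V_t\in\cV$, $t\ge0$. Let $P^{\eta,V}_{s,t}$ be the transition operator of
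\begin{equation}\label{eq:linear}
d\theta_t=-\eta[\theta_t+\nabla V_t(\theta_t)]dt+\sqrt{2\eta}\,dB_t .
\end{equation}
Let $\nabla^*v=-\nabla\cdot v+\theta\cdot v$ be the adjoint of $\nabla$ in $L^2(\gamma)$. The density of $\theta_t$ solves
\begin{equation}\label{eq:FP}
\dot h=-\eta\,\nabla^*(\nabla h+h\nabla V_t).
\end{equation}

\begin{lemma}\label{lem:mixing}
Let $V$ and $\bar V$ be potential paths, let $f$ be Lipschitz, and let $s\le t$.
\begin{enumerate}
\item $\Lip(P^{\eta,V}_{s,t}f)\le Ce^{-\eta(t-s)/C}\Lip(f)$.
\item $\|P^{\eta,V}_{s,t}f-P^{\eta,\bar V}_{s,t}f\|_\infty\le C\Lip(f)\int_s^t\eta e^{-\eta(t-u)/C}\|\nabla V_u-\nabla\bar V_u\|_\infty\,du$.
\item Let $h$ solve \eqref{eq:FP} with $h_s\in L^2(\gamma)$. Then $\|h_t\|\le C\|h_s\|$. If $h_s$ has mean zero, then $\|h_t\|\le Ce^{-\eta(t-s)/C}\|h_s\|$.
\end{enumerate}
\end{lemma}

\subsection{Well-posedness}
Fast neurons forget quickly, so no moment of $p$ is needed to close the system.

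\begin{proposition}\label{prop:wellposed}
For every $p$ and every Borel data path, the system \eqref{eq:mf}--\eqref{eq:residual} has a unique solution. The measure $\rho_t$ depends only on $(Z_s)_{s<t}$.
\end{proposition}

\section{Regret bounds for the mean-field case}\label{sec:mf}

\subsection{A differential inequality in the learning rate}\label{sec:ineq}
All neurons feel the same potential $V_t=r_t\sigma(X_t,\cdot)$. By convexity, it will be enough to treat this potential as arbitrary and to bound the regret for the linearized free energy
\[
\Phi(\rho,V)=\ang{\rho,V}+\KL(\rho\|\gamma).
\]
Its minimizer is the Gibbs measure $\mu[V]\propto e^{-V}\gamma$. For $V,W\in\cV$,
\begin{equation}\label{eq:gibbs}
\Phi(\rho,V)-\Phi(\mu[W],V)=\KL(\rho\|\mu[W])+\ang{\rho-\mu[W],V-W}.
\end{equation}

Fix a potential path on $[0,T]$ and a potential $V^*\in\cV$. The comparator is $\nu=\mu[V^*]$, with density $m^*$. Extend the path by $V_t=V^*$ for $t>T$. For each $\eta$, let $\rho^\eta_t=h^\eta_t\gamma$ solve \eqref{eq:FP}, starting from probability densities $h_0^\eta$ that are measurable in $\eta$ and bounded in $L^2(\gamma)$. Put
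\[
R(\eta)=\int_0^T\big[\Phi(\rho^\eta_t,V_t)-\Phi(\nu,V_t)\big]dt .
\]

For the analysis only, we smooth the potential twice at rate $\eta$:
\begin{equation}\label{eq:filters}
\dot S=\eta(V-S),\qquad \dot W=\eta(S-W),\qquad S_0=W_0=V^*.
\end{equation}
Both $S_t$ and $W_t$ lie in $\cV$. Write $\Psi_t=S_t-W_t$ and $\mu_t=\mu[W_t]$, omitting $\eta$ from the notation, and define
\[
\cE(\eta)=\int_0^\infty\Var_\gamma(\Psi_t)\,dt,\qquad \Gamma(\eta)=\int_0^\infty\KL(\nu\|\mu[S_t])\,dt .
\]
The map $V\mapsto\Psi$ is a band-pass filter, so $\cE(\eta)$ measures the variation of the potential at frequencies near $\eta$. The quantity $\Gamma(\eta)$ is the advantage of the instantaneous minimizer over $\nu$ on the smoothed losses.

Our central estimate says that the neurons of rate $\eta$ perform as well as the moving measure $\mu_t$, up to a multiple of $\cE(\eta)$ and an initial cost.

\begin{proposition}\label{prop:tracking}
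For all $\eta>0$ and $\tau>0$,
\[
\int_0^\tau\big[\Phi(\rho^\eta_t,V_t)-\Phi(\mu_t,V_t)\big]dt\le C\cE(\eta)+\frac C\eta\|h^\eta_0-m^*\|^2 .
\]
\end{proposition}

It is essential that this bound is linear in $\cE$ and involves no spatial derivative of $\Psi$, although the neurons are driven by $\nabla V$. These two features allow us to compare it with $\Gamma'$.

\begin{lemma}\label{lem:gain}
The function $\Gamma$ is continuously differentiable and satisfies $0\le\Gamma\le4M_0T$. Moreover,
\[
\cE(\eta)\le C\eta\,\Gamma'(\eta),\qquad \int_0^\infty\big[\Phi(\mu_t,V_t)-\Phi(\nu,V_t)\big]dt\le C\cE(\eta)-\Gamma(\eta).
\]
\end{lemma}

Adding the two estimates and integrating in $\eta$ gives the following.

\begin{proposition}\label{prop:key}
There is a constant $C_0\in[2,\Lambda^c]$, depending only on $M_0,M_1,M_2$, such that
\begin{equation}\label{eq:key}
R(\eta)\le C_0\,\eta\,\Gamma'(\eta)-\Gamma(\eta)+\frac{C_0}{\eta}\|h^\eta_0-m^*\|^2,\qquad\eta>0 .
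\end{equation}
If $p$ is a Pareto law of index $a\le a_*:=1/C_0$, then
\begin{equation}\label{eq:averaged}
\int R(\eta)\,p(d\eta)\le C_0\int\frac{\|h^\eta_0-m^*\|^2}{\eta}\,p(d\eta)+4M_0C_0\,\varepsilon_pT .
\end{equation}
\end{proposition}

\subsection{Bounded static regret}

\begin{theorem}\label{thm:main}
Let $\beta,\lambda>0$ be arbitrary, and let $p$ be the Pareto law of index $a\le a_*$ on $[\eta_-,\eta_+)$. For every Borel data path and every bounded interval $I$,
\[
\cR(I)\le C\beta\Big(\frac1{\lambda\eta_-}+\varepsilon_p|I|\Big).
\]
In particular, if $0<a\le a_*$ and $\eta_+=\infty$, then
\[
\sup_I\cR(I)\le\frac{C\beta}{\lambda\eta_-}.
\]
\end{theorem}

Thus the constant regret of \citet{guo} and \citet{bhz} persists without displacement convexity and without a model for the data. Because the bound holds on every interval, the regret against a comparator that changes $k$ times is at most $k+1$ times the same constant. The log-uniform law $a=0$ needs no knowledge of $a_*$, and its long-run average regret is at most $C\beta/\log(\eta_+/\eta_-)$.

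A learner of infinite speed could sit at the instantaneous minimizer, which amounts to seeing the label before predicting it. Theorem \ref{thm:main} does not rely on this artifact of continuous time. Its truncated form allows all rates to be small, and it carries over to the discrete protocol in Section \ref{sec:particle}.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $d=n=1$ and $\ell(u,y)=(u-y)^2$.
\begin{enumerate}
\item Let $\beta=\lambda=1$ and $\sigma(x,\theta)=\frac14[\cos(\theta-x)+\cos2(\theta-x)]$. For every $p$ with $\int\eta^2p(d\eta)<\infty$, there is a Lipschitz data path with $|Y_t|\le11$ such that
\[
\liminf_{T\to\infty}\cR([0,T])/T>0 .
\]
\item There are absolute constants $\beta_0,c_0>0$ with the following property. Let $\lambda=\beta\le\beta_0$. There is a smooth $\sigma$ with $C_\sigma,C_1,C_2\le c_0$ such that, whenever $p([\eta_*,e^{1/(25\beta)}\eta_*])\ge1/2$ for some $\eta_*>0$, the data $X_t=\eta_*t/8$, $Y_t=-2$ give
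\[
\ell\big(\ang{\rho_t,\sigma(X_t,\cdot)},Y_t\big)\ge F(\gamma,Z_t)+15\qquad\text{for all }t\ge c_0/\eta_* .
\]
\end{enumerate}
\end{theorem}

In part 2, $\nabla\sigma$ has compact support in $\theta$, and the example meets the standing assumptions of \citet{bhz}. Taking $p=\delta_1$ shows that their algorithm has linear static regret in general, even when it is not charged for regularization. A deterministic schedule for the common rate, with divergent integral, only changes time and so does not help. Part 2 also applies to every Pareto law of index $a\ge18\beta$. Hence a smallness condition on $a$ is needed in Theorem \ref{thm:main}.

\subsection{Zero-sum games}
Let $f:\R^d\times\R^d\to\R$ satisfy $|f|\le C_\sigma$, $|\nabla f|\le C_1$ and $\Lip(\nabla f)\le C_2$, and take $C_\ell=1$. Two populations, with laws $\rho_t$ and $\rho'_t$, follow \eqref{eq:mf} with the same $p$. The potential $r_t\sigma(X_t,\cdot)$ is replaced by $\int f(\cdot,\theta')\rho'_t(d\theta')$ for the first and by $-\int f(\theta,\cdot)\rho_t(d\theta)$ for the second. A regularized equilibrium is a pair with
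\[
\nu\propto\exp\Big(-\frac1\beta\int f(\cdot,\theta')\,\nu'(d\theta')\Big)\gamma,\qquad \nu'\propto\exp\Big(\frac1\beta\int f(\theta,\cdot)\,\nu(d\theta)\Big)\gamma .
\]
For $p=\delta_1$, this is mean-field Langevin descent-ascent. \citet{wang24} asked whether it always converges. It does so locally \citep{seo,wang26}, but \citet{mourrat} found a polynomial payoff for which it cycles. Global convergence is known if one player is much faster than the other \citep{lu}, or if the players respond to time averages \citep{kim,lumon}. Heavy-tailed rates need neither device.

\begin{theorem}\label{thm:game}
Let $p$ be the Pareto law of index $0<a\le a_*$ on $[\eta_-,\infty)$. Start the two populations from densities $h_0,h_0'\in L^2(\gamma)$ that do not depend on the rate. The regularized equilibrium exists and is unique, and
\[
\|\rho_t-\nu\|_{TV}+\|\rho'_t-\nu'\|_{TV}\le C\big(\|h_0\|+\|h'_0\|\big)e^{-a\lambda\eta_-t/C},\qquad t\ge0 .
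\]
\end{theorem}

\section{Regret bounds for the particle case}\label{sec:particle}

In this section, the data sequence is arbitrary but independent of the learner's randomness. The law $p$ is Pareto of index $a\le a_*$ with $\lambda\eta_+\le1$. Put
\[
\Delta_T=\frac1{\lambda\eta_-}+\varepsilon_pT+\sqrt{d\lambda\eta_+}\;T .
\]

\subsection{Finite width and discrete time}
We do not compare the particles with the solution of \eqref{eq:mf}--\eqref{eq:residual}. Instead, we feed the residuals of the finite network into the linear equation \eqref{eq:FP}. That equation is stable at every temperature, and Proposition \ref{prop:key} applies to it for each realization of the residuals.

\begin{theorem}\label{thm:particle}
For all $N\ge2$ and $T\ge1$, the network \eqref{eq:sgd} satisfies
\[
\E\sum_{k=0}^{T-1}\ell(\hat Y_k,Y_k)\le\inf_\nu\sum_{k=0}^{T-1}F(\nu,Z_k)+C\beta\Big(\Delta_T+\frac{T\log N}{\sqrt{N\lambda\eta_-}}\Big).
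\]
\end{theorem}

The left side contains only the prediction loss, since an empirical measure has infinite relative entropy. With $a=a_*$, $\lambda\eta_-=T^{-1/2}$, $\lambda\eta_+=T^{-1/4}$ and $N=T$, the last term is $O(T^{1-a_*/4}+\sqrt d\,T^{7/8})$. Alternatively, any prescribed positive bound on the long-run average regret is attained by one law $p$ and one width $N$ that do not depend on $T$.

\subsection{General architectures}
If $\ell$ is linear, the neurons do not interact, and a single one suffices. Its parameter may then be the full weight vector of any model.

\begin{theorem}\label{thm:single}
Let $f_0,\dots,f_{T-1}:\R^d\to\R$ satisfy the bounds of Assumption \ref{A:sigma}, and take $C_\ell=1$. Draw $\eta\sim p$ and $\theta_0\sim\gamma$ independently, and let
\[
\theta_{k+1}=\theta_k-\eta\big[\lambda\theta_k+\nabla f_k(\theta_k)\big]+\sqrt{2\beta\eta}\,\xi_k .
\]
Then, for every $\vartheta\in\R^d$,
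\[
\E\sum_{k=0}^{T-1}\big[f_k(\theta_k)-f_k(\vartheta)\big]\le\frac T2\Big[\lambda|\vartheta|^2+\beta d\log\Big(1+\frac{C_2}\lambda\Big)\Big]+C\beta\Delta_T .
\]
\end{theorem}

The bracket is the price of regularization, and it can be sent to zero. Take $a=0$, the endpoints $\eta_\pm$ above, and $\lambda=\beta=(\log\log T)^{-1/3}$. Then $C=(\log T)^{o(1)}$ and $\Delta_T=O(T/\log T)$. The expected regret against the best parameter in any fixed ball is therefore $o(T)$. The algorithm uses one gradient per round and stores only $\theta_k$ and $\eta$.

\section{Future directions}\label{sec:future}
Three quantitative questions remain open. When $\lambda=\beta\to0$, Theorem \ref{thm:main} allows Pareto indices of size $e^{-O(1/\beta^2)}$, whereas Theorem \ref{thm:lower} only excludes indices above $18\beta$. Next, we do not obtain the rate $\sqrt T$ in discrete time, and we do not know whether a gradient method that stores no data can reach it. Training the output weights of the different rate groups may help. Finally, it would be useful to identify data streams for which the constants are polynomial in $1/\beta$.

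\appendix

\section{Proofs of Section \ref{sec:properties}}

We use normalized units in all proofs except that of Theorem \ref{thm:lower}.

\subsection{Gaussian Sobolev spaces}
The following facts are classical; see \citet{bgl}. On mean-zero functions, the operator $\sA=\nabla^*\nabla$ has spectrum $\{1,2,\dots\}$. For $s\in\R$, let $H^s$ be the completion of the mean-zero polynomials for the norm $\|f\|_s=\|\sA^{s/2}f\|$. These norms increase with $s$, and
\begin{equation}\label{eq:sobolev}
\|f\|_1=\|\nabla f\|,\qquad\|\nabla^2f\|\le\|f\|_2,\qquad\|\nabla^*v\|_{-1}\le\|v\|,\qquad\|f\|_{-1}^2\le\|f\|_{-2}\|f\| .
\end{equation}
For mean-zero $f$, we have $|(f,g)|\le\|f\|_{-1}\|\nabla g\|$, where $(\cdot,\cdot)$ also denotes duality. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\Lip(e^{-s\sA}g)\le s^{-1/2}\|g\|_\infty .
\end{equation}
The logarithmic Sobolev inequality $\int f^2\log(f^2/\|f\|^2)\,d\gamma\le2\|\nabla f\|^2$ and Jensen's inequality give $\|f\|^2\log(\|f\|^2/\|f\|_{L^1}^2)\le2\|\nabla f\|^2$. Distinguishing whether this logarithm exceeds $4(1+2M_1^2)$, we obtain, for every $f$ with $f,\nabla f\in L^2(\gamma)$,
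\begin{equation}\label{eq:nash}
(1+2M_1^2)\|f\|^2\le\tfrac12\|\nabla f\|^2+C\|f\|_{L^1}^2 .
\end{equation}

Given a potential path, let $\sB_tf=-\nabla^*(f\nabla V_t)$. Let $h_0\in L^2(\gamma)$, $g\in L^2_{loc}(H^{-1})$ and $\kappa\in\R$. By Lions' theorem \citep[Theorem 10.9]{brezis}, the equation $\dot h=(-\sA+\sB_t-\kappa)h+g$ has a unique solution that is continuous in $L^2(\gamma)$ and has $\nabla h\in L^2_{loc}(L^2(\gamma))$. It satisfies $\frac d{dt}\|h\|^2=2(\dot h,h)$. All linear equations below are understood in this sense.

For $g=0$ and $\kappa=0$, the measure $h_t\gamma$ equals $(h_0\gamma)P^{1,V}_{0,t}$. Indeed, for $f\in C_c^\infty$, both satisfy
\[
\ang{\rho_t,f}=\ang{\rho_0,e^{-t\sA}f}-\int_0^t\ang{\rho_s,\nabla V_s\cdot\nabla e^{-(t-s)\sA}f}\,ds .
\]
By \eqref{eq:mehler} and Gr\"onwall's lemma, this identity has at most one solution with locally bounded total variation.

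\subsection{Mixing and well-posedness}
\begin{proof}[{\bf Proof of Lemma \ref{lem:mixing}}]
By a change of time, we may take $\eta=1$ and $s=0$.

{\bf Part 1}. We follow \citet{eberle}. Couple two solutions of \eqref{eq:linear} by reflection, and let them coincide after they meet. Until then, their distance satisfies $d\varrho\le(2M_1-\varrho)dt+2\sqrt2\,d\tilde B$ for a real Brownian motion $\tilde B$. Put $k=M_1+1$, $D=e^{4kM_1}$ and $g(\varrho)=\varrho+D(1-e^{-k\varrho})$. Then $\varrho\le g(\varrho)\le(1+Dk)\varrho$, and
\[
4g''+(2M_1-\varrho)g'\le-\varrho+2M_1-2Dk^2e^{-k\varrho}\le-\varrho/2 .
\]
For the last inequality, treat $\varrho\ge4M_1$ and $\varrho\le4M_1$ separately. It\^o's formula gives $\E g(\varrho_t)\le e^{-t/C}g(\varrho_0)$, which proves the claim.

{\bf Part 2}. Partition $[0,t]$ into cells of length $\tau$, and replace $V$ by $\bar V$ one cell at a time. On a cell $J$, two solutions with the same starting point and noise separate by at most $e^{M_2\tau}\int_J\|\nabla V_u-\nabla\bar V_u\|_\infty du$. Apply part 1 to the evolution after $J$, sum over the cells, and let $\tau\to0$.

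{\bf Part 3}. By \eqref{eq:nash},
\begin{equation}\label{eq:L2}
\tfrac d{dt}\|h\|^2\le-\|\nabla h\|^2+M_1^2\|h\|^2\le-\tfrac12\|\nabla h\|^2-\|h\|^2+C\|h\|_{L^1}^2 .
\end{equation}
Since $\|h_t\|_{L^1}\le\|h_0\|_{L^1}\le\|h_0\|$, the first bound follows. Now let $h$ have mean zero, and set $\|h\|_*=\sup\{(h,g):\Lip(g)\le1\}$. Part 1 gives $\|h_t\|_*\le Ce^{-t/C}\|h_0\|$. For $u>0$, the spectral theorem and \eqref{eq:mehler} give
\[
\|h\|_{L^1}\le\|h-e^{-u\sA}h\|+\|e^{-u\sA}h\|_{L^1}\le u^{1/2}\|\nabla h\|+u^{-1/2}\|h\|_* .
\]
Take $u=1/(4C)$, with $C$ as in \eqref{eq:L2}. Then $\frac d{dt}\|h\|^2\le-\|h\|^2+Ce^{-t/C}\|h_0\|^2$, and the second bound follows.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:wellposed}}]
Given a Borel function $r$ with $|r|\le C_\ell$, solve \eqref{eq:mf} and define a new residual by \eqref{eq:residual}. Equip these functions with the complete metric $\sup_te^{-\kappa t}|r_t-\bar r_t|$. By part 2 of Lemma \ref{lem:mixing}, the Lipschitz constant of this map is at most a fixed multiple of $\int\frac{\eta}{\eta/C+\kappa}\,p(d\eta)$. This tends to zero as $\kappa\to\infty$, so the map is a contraction for large $\kappa$. Uniqueness on each interval $[0,t)$ gives the last assertion.
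\end{proof}

\section{Proofs of Section \ref{sec:mf}}

\subsection{The differential inequality}
Fix $\tau>0$ and write $[f]_s^2=\int_0^\tau\|f_t\|_s^2\,dt$. We first bound the response of \eqref{eq:FP} to a forcing term whose time integral is small in a weak norm.

\begin{lemma}\label{lem:response}
Let $G:[0,\tau]\to H^{-1}$ be Lipschitz with $G_0=0$, and let $\tilde G:[0,\tau]\to H^{-1}$ be bounded and measurable. Suppose $\delta_0\in L^2(\gamma)$ has mean zero and
\[
\dot\delta=(-\sA+\sB_t)\delta+\dot G+\tilde G .
\]
If $\|\delta_0\|+[G]_{-2}+[\tilde G]_{-2}\le\epsilon$, then $[\delta]_{-1}^2\le C\epsilon\,([\delta]_0+\epsilon)$.
\end{lemma}

\begin{proof}
Let $f$ have mean zero. By \eqref{eq:sobolev},
\[
|(\sB_tf,u)|\le\|f\|_{-1}\|\nabla(\nabla V_t\cdot\nabla u)\|\le(M_1+M_2)\|f\|_{-1}\|u\|_2 .
\]
Hence $\|\sB_tf\|_{-2}\le C\|f\|_{-1}$. Decompose $\delta=y+z+v$, where
\begin{align*}
\dot y&=-\sA y+\dot G+\tilde G,&y_0&=0,\\
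\dot z&=(-\sA+\sB_t-M_1^2)z+\sB_ty,&z_0&=0,\\
\dot v&=(-\sA+\sB_t)v+M_1^2z,&v_0&=\delta_0 .
\end{align*}
Integration by parts gives $y_t=G_t+\int_0^te^{-(t-s)\sA}(\tilde G_s-\sA G_s)ds$. Young's convolution inequality on each eigenspace of $\sA$ yields $[y]_{-2}\le2\epsilon$.

Testing the second equation with $\sA^{-1}z$ gives
\begin{align*}
\tfrac12\tfrac d{dt}\|z\|_{-1}^2&\le-\|z\|^2+M_1\|z\|\|z\|_{-1}-M_1^2\|z\|_{-1}^2+\|z\|\|\sB_ty\|_{-2}\\
&\le-\tfrac34\|z\|^2+C\|z\|\|y\|_{-1}.
\end{align*}
Thus $[z]_0\le C[y]_{-1}$. Duhamel's formula and part 3 of Lemma \ref{lem:mixing} give $[v]_0\le C(\epsilon+[z]_0)$. Therefore
\begin{equation}\label{eq:dy}
[\delta-y]_0\le C(\epsilon+[y]_{-1}).
\end{equation}
By interpolation,
\[
[y]_{-1}^2\le[y]_{-2}[y]_0\le2\epsilon\big([\delta]_0+C\epsilon+C[y]_{-1}\big).
\]
Absorbing the last term gives $[y]_{-1}^2\le C\epsilon([\delta]_0+\epsilon)$. The lemma follows from \eqref{eq:dy} and $[\delta]_{-1}\le[y]_{-1}+[\delta-y]_0$.
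\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:tracking}}]
The time change $t\mapsto\eta t$ reduces the claim to $\eta=1$. Let $m$ be the density of $\mu_t$, and set
\[
\delta=h-m,\qquad g=h/m,\qquad U=V-W,\qquad\tilde\Psi=\Psi-\ang{\mu_t,\Psi},\qquad\chi=\int(g-1)^2d\mu_t .
\]
We have $e^{-2M_0}\le m\le e^{2M_0}$, so $\|\delta\|^2/C\le\chi\le C\|\delta\|^2$ and $\|\tilde\Psi\|^2\le C\Var_\gamma(\Psi)$. Also $|\nabla U|,|\nabla\Psi|\le2M_1$ and $|\tilde\Psi|\le4M_0$. From \eqref{eq:filters},
\[
\nabla m=-m\nabla W,\qquad\dot m=-m\tilde\Psi,\qquad U=\dot\Psi+2\Psi .
\]
Consequently, $\nabla h+h\nabla V=\nabla\delta+\delta\nabla V+m\nabla U=m\nabla g+(m+\delta)\nabla U$, and
\begin{equation}\label{eq:delta}
\dot\delta=(-\sA+\sB_t)\delta-\nabla^*(m\nabla U)-\dot m=-\nabla^*\big(m\nabla g+(m+\delta)\nabla U\big)-\dot m .
\end{equation}
Put $\epsilon^2=\|\delta_0\|^2+\cE(1)$ and $x=[\delta]_0<\infty$. By \eqref{eq:gibbs}, we must show that
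\begin{equation}\label{eq:goal}
\int_0^\tau\big[\KL(\rho_t\|\mu_t)+(\delta,U)\big]dt\le C\epsilon^2 .
\end{equation}

{\bf Step 1: A weak norm of $\delta$}. Let $G=-\nabla^*(m\nabla\Psi)$ and $\tilde G=2G+\nabla^*(\dot m\nabla\Psi)-\dot m$. They have the regularity required in Lemma \ref{lem:response}, and $G_0=0$. Since $U=\dot\Psi+2\Psi$, the forcing in the first form of \eqref{eq:delta} equals $\dot G+\tilde G$. The function $m\tilde\Psi$ has mean zero, and
\[
G=-\sA(m\tilde\Psi)+\nabla^*(\tilde\Psi\nabla m).
\]
Hence $\|G\|_{-2}\le\|m\tilde\Psi\|+\|\tilde\Psi\nabla m\|\le C\|\tilde\Psi\|$. Likewise $\|\tilde G\|_{-2}\le2\|G\|_{-2}+(2M_1+1)\|\dot m\|\le C\|\tilde\Psi\|$. Lemma \ref{lem:response} gives
\begin{equation}\label{eq:step1}
[\delta]_{-1}^2\le C\epsilon(x+\epsilon).
\end{equation}

{\bf Step 2: The term $(\delta,U)$}. The map $\phi\mapsto\nabla^*(m_t\nabla\phi)$ is an isomorphism from $H^1$ to $H^{-1}$. Its inverse has norm at most $e^{2M_0}$ and is continuously differentiable in $t$. Let $\phi_t\in H^1$ solve $\nabla^*(m\nabla\phi)=\delta$, and put $E=\frac12(\delta,\phi)=\frac12\int|\nabla\phi|^2d\mu_t$. Then $\|\phi\|\le\|\nabla\phi\|\le C\|\delta\|_{-1}$. Since $\dot\delta\in L^2_{loc}(H^{-1})$, the function $E$ is absolutely continuous, and
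\[
\dot E=(\dot\delta,\phi)-\tfrac12(\dot m,|\nabla\phi|^2).
\]
The equation for $\phi$ gives $(m\nabla g,\nabla\phi)=(g,\delta)=\chi$ and $(m\nabla U,\nabla\phi)=(\delta,U)$. The second form of \eqref{eq:delta} therefore yields
\[
\dot E=-\chi-(\delta,U)-(\delta\nabla U,\nabla\phi)-(\dot m,\phi)-\tfrac12(\dot m,|\nabla\phi|^2).
\]
The last three terms are bounded in absolute value by $C\|\delta\|_{-1}(\|\delta\|+\|\tilde\Psi\|)$. As $E\ge0$ and $E(0)\le C\epsilon^2$,
\begin{equation}\label{eq:step2}
\int_0^\tau(\delta,U)\,dt\le-\int_0^\tau\chi\,dt+C\epsilon^2+C[\delta]_{-1}(x+\epsilon).
\end{equation}

{\bf Step 3: The entropy}. The usual bound $\KL\le\chi$ would use up the negative term in \eqref{eq:step2}, and we need to keep a fraction of it. Let $w=(\frac12-g)_+$. For $g\ge0$,
\begin{equation}\label{eq:scalar}
g\log g-g+1\le\tfrac34(g-1)^2+w(1-g).
\end{equation}
Indeed, the left side equals $(g-1)^2\int_0^1\frac{1-s}{1+s(g-1)}ds$. This integral decreases in $g$, equals $1$ at $g=0$, and equals $(12-4\log4)/9<3/4$ at $g=1/4$. For $g<1/4$, we have $w\ge\frac14(1-g)$. Integrating \eqref{eq:scalar} against $\mu_t$ gives
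\begin{equation}\label{eq:KLbound}
\KL(\rho_t\|\mu_t)\le\tfrac34\chi-(\delta,w)\le\tfrac34\chi+\|\delta\|_{-1}\|\nabla w\| .
\end{equation}

It remains to bound $\nabla w$. The function $\frac12mw^2$ of $(h,m)$ has partial derivatives $-w$ and $\frac12w^2+wg$. They are bounded and Lipschitz on the range of $(h,m)$, and they vanish where $g\ge1/2$. The chain rule, justified by mollification in time, gives
\[
\frac12\frac d{dt}\int w^2d\mu_t=\int(\nabla g+g\nabla U)\cdot\nabla w\,d\mu_t+\big(\dot m,\tfrac12w^2+wg\big).
\]
Since $\nabla w=-\mathbf 1_{\{g<1/2\}}\nabla g$, the right side is at most $-\frac12\int|\nabla w|^2d\mu_t+C\mu_t(g<1/2)$. Moreover, $\mu_t(g<1/2)\le4\chi$ and $\int w^2d\mu_t\le\chi$. Hence $\int_0^\tau\|\nabla w\|^2dt\le C(x^2+\epsilon^2)$, and \eqref{eq:KLbound} implies
\begin{equation}\label{eq:step3}
\int_0^\tau\KL(\rho_t\|\mu_t)\,dt\le\frac34\int_0^\tau\chi\,dt+C[\delta]_{-1}(x+\epsilon).
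\end{equation}

{\bf Step 4: Conclusion}. Add \eqref{eq:step2} and \eqref{eq:step3}, and insert \eqref{eq:step1}. The left side of \eqref{eq:goal} is at most
\[
-x^2/C+C\epsilon^{1/2}x^{3/2}+C\epsilon^2 .
\]
By Young's inequality, this is at most $C\epsilon^2$. No constant depends on $\tau$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:gain}}]
For $V\in\cV$, let
\[
\cK(V)=\KL(\nu\|\mu[V])=\Phi(\nu,V)+\log\ang{\gamma,e^{-V}} .
\]
Then $\cK(V^*)=0$ and $0\le\cK\le4M_0$. The first and second derivatives of $\cK$ in a bounded direction $f$ are $\ang{\nu-\mu[V],f}$ and $\Var_{\mu[V]}(f)$. The latter lies between $e^{-2M_0}\Var_\gamma(f)$ and $e^{2M_0}\Var_\gamma(f)$. In particular, $\cK$ is convex. Since
\[
S_t=V^*+\int_0^{t\wedge T}\eta e^{-\eta(t-s)}(V_s-V^*)\,ds,
\]
Jensen's inequality and Fubini's theorem give $\Gamma(\eta)\le\int_0^T\cK(V_s)ds\le4M_0T$.

Both $\eta\partial_\eta S$ and $\Psi$ solve $\dot y=\eta(V-S)-\eta y$ with $y_0=0$. Thus
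\begin{equation}\label{eq:scale}
\eta\,\partial_\eta S_t=\Psi_t .
\end{equation}
As $t\to\infty$, the functions $S_t-V^*$ and $W_t-V^*$ tend to zero exponentially in the uniform norm, locally uniformly in $\eta$. Hence all integrals below converge, and $\Gamma$ is continuously differentiable.

We have $\frac d{dt}\cK(W_t)=\eta\ang{\nu-\mu_t,\Psi_t}$, and $\cK(W_t)$ vanishes at $t=0$ and $t=\infty$. Therefore
\begin{equation}\label{eq:zero}
\int_0^\infty\ang{\nu-\mu_t,\Psi_t}\,dt=0 .
\end{equation}
By \eqref{eq:scale}, \eqref{eq:zero} and $S=W+\Psi$,
\[
\eta\Gamma'(\eta)=\int_0^\infty\ang{\mu[W_t]-\mu[S_t],\Psi_t}\,dt=\int_0^\infty\!\!\int_0^1\Var_{\mu[W_t+s\Psi_t]}(\Psi_t)\,ds\,dt\ge e^{-2M_0}\cE(\eta).
\]

For the last claim, \eqref{eq:gibbs} and $V-W=2\Psi+\dot\Psi/\eta$ give
\[
\Phi(\mu_t,V_t)-\Phi(\nu,V_t)=-\cK(W_t)+2\ang{\mu_t-\nu,\Psi_t}+\frac1\eta\frac d{dt}\ang{\mu_t-\nu,\Psi_t}+\Var_{\mu_t}(\Psi_t).
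\]
The second and third terms integrate to zero over $[0,\infty)$, and the fourth contributes at most $C\cE(\eta)$. Taylor's formula gives $\cK(S_t)\le\cK(W_t)+\ang{\nu-\mu_t,\Psi_t}+C\Var_\gamma(\Psi_t)$. With \eqref{eq:zero}, this shows $-\int_0^\infty\cK(W_t)dt\le-\Gamma(\eta)+C\cE(\eta)$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:key}}]
For $t>T$, we have $\Phi(\rho^\eta_t,V_t)-\Phi(\nu,V_t)=\KL(\rho^\eta_t\|\nu)\ge0$. Thus $R(\eta)$ is at most the integral of the same difference over $[0,\tau]$, for every $\tau\ge T$. Insert $\Phi(\mu_t,V_t)$, apply Proposition \ref{prop:tracking}, and let $\tau\to\infty$. Lemma \ref{lem:gain} then gives \eqref{eq:key}.

Since $\Gamma\ge0$ and $aC_0\le1$,
\[
\eta^{-1-a}\big(C_0\eta\Gamma'-\Gamma\big)\le C_0\big(\eta^{-a}\Gamma\big)' .
\]
For finite $\eta_+$, the integral of the right side over $[\eta_-,\eta_+]$ is at most $4M_0C_0T\eta_+^{-a}$. Dividing by $\int_{\eta_-}^{\eta_+}\eta^{-1-a}d\eta=\eta_+^{-a}/\varepsilon_p$ proves \eqref{eq:averaged}. The function $R$ is bounded, by part 3 of Lemma \ref{lem:mixing}, so the case $\eta_+=\infty$ follows by taking a limit.
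\end{proof}

\subsection{Bounded static regret}
\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Let $V$ be any potential path, and let $\rho_t^\eta=\gamma P^{\eta,V}_{0,t}$. By Lemma \ref{lem:mixing}, $\|h^\eta_t\|\le C$ for all $t$ and $\eta$. Let $V^*$ be the average of $V_t$ over $I$. Then $\mu[V^*]$ minimizes $\nu\mapsto\int_I\Phi(\nu,V_t)dt$. Apply \eqref{eq:averaged} with the left endpoint of $I$ as the origin of time. For every probability measure $\nu$, we obtain
\begin{equation}\label{eq:linregret}
\int_I\Big[\int\Phi(\rho^\eta_t,V_t)\,p(d\eta)-\Phi(\nu,V_t)\Big]dt\le C\Big(\frac1{\eta_-}+\varepsilon_p|I|\Big).
\end{equation}
Now take $V_t=r_t\sigma(X_t,\cdot)$. By the convexity of $\ell$ and then of the relative entropy,
\[
F(\rho_t,Z_t)-F(\nu,Z_t)\le\Phi(\rho_t,V_t)-\Phi(\nu,V_t)\le\int\Phi(\rho^\eta_t,V_t)\,p(d\eta)-\Phi(\nu,V_t).
\]
Integrate over $I$ and return to the original units.
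\end{proof}

\subsection{Lower bounds}
\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
In this proof, $c_1$ denotes an absolute constant that may change.

{\bf Part 1}. Let $X_t=\omega t$, and solve \eqref{eq:mf} with $r_t\equiv20$. Put $\hat Y_t=\ang{\rho_t,\sigma(X_t,\cdot)}$ and $Y_t=\hat Y_t-10$. Then \eqref{eq:residual} holds, so this is the unique solution for these data. Let $\varphi_t=\theta^\eta_t-\omega t$. The potential felt by a neuron is $u(\varphi_t)$, where $u(\varphi)=5(\cos\varphi+\cos2\varphi)$.

The variable $\theta^\eta_t$ is a standard Gaussian plus a term bounded by $15$. Its moments are thus bounded uniformly in $t$, $\eta$ and $\omega$. Let $g(\varphi,\theta)$ be a polynomial in $\theta$, $\cos\varphi$ and $\sin\varphi$. By It\^o's formula,
\[
\tfrac d{dt}\E g(\varphi_t,\theta_t^\eta)=\E[-\omega\partial_\varphi g+\eta\cL g],\qquad\cL=D^2-(\theta+u')D,\qquad D=\partial_\varphi+\partial_\theta .
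\]
In particular, $Y$ is Lipschitz, because $p$ has finite mean. Write $\{g\}=\frac1T\int_0^T\E g(\varphi_t,\theta^\eta_t)dt$ and $s=\eta/\omega$. As $T\to\infty$,
\begin{equation}\label{eq:average}
\{\partial_\varphi g\}=s\{\cL g\}+o(1).
\end{equation}
A polynomial whose mean over $\varphi$ vanishes is a $\varphi$-derivative, so its average is $O(s)+o(1)$.

Let $v$ be the mean-zero primitive of $u$, and let $g=u-\theta v-u^2/2$. Then $\cL v=\partial_\varphi g$. Applying \eqref{eq:average} twice gives $\{u\}=s^2\{\cL g\}+o(1)$. The function $Dg=u'-\theta u-uu'-v$ has mean zero over $\varphi$, and so does $(D-\theta)Dg$. The mean of $\cL g$ over $\varphi$ is therefore that of $-u'Dg$, namely
\[
\frac1{2\pi}\int_0^{2\pi}\big(uu'^2-u'^2-u^2\big)d\varphi=\frac{375}4-\frac{125}2-25=\frac{25}4 .
\]
Since $|u|\le10$, we conclude that $\liminf_T\{u\}\ge\kappa(s):=\max(\frac{25}4s^2-c_1s^3,-10)$. Note that $\kappa(s)/s^2$ is bounded below. As $p$ has a finite second moment, Fatou's lemma gives
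\[
\liminf_{\omega\to\infty}\omega^2\int\kappa(\eta/\omega)\,p(d\eta)\ge\frac{25}4\int\eta^2p(d\eta)>0 .
\]
Fix $\omega$ with $\int\kappa(\eta/\omega)p(d\eta)>0$. Another use of Fatou's lemma gives $\liminf_T\frac1T\int_0^T20\hat Y_t\,dt>0$.

Finally, compare with $\nu=\gamma$, whose prediction $Y^0_t=\ang{\gamma,\sigma(X_t,\cdot)}$ is periodic with mean zero. Since $|\sigma|\le1/2$, Pinsker's inequality gives $(\hat Y_t-Y^0_t)^2\le\frac12\KL(\rho_t\|\gamma)$. Hence
\[
F(\rho_t,Z_t)-F(\gamma,Z_t)=20(\hat Y_t-Y^0_t)-(\hat Y_t-Y_t^0)^2+\KL(\rho_t\|\gamma)\ge20(\hat Y_t-Y^0_t),
\]
and the claim follows.

{\bf Part 2}. Fix a smooth compactly supported $\zeta$ with $0\le\zeta\le1$, $|\zeta'|\le1$, and $\zeta=1$ on $[-53,53]$. Fix a smooth $\psi$ with $0\le\psi'\le1/8$, $\psi=0$ on $(-\infty,3]$, and $\psi=10$ on $[100,\infty)$. Define
\[
\sigma(x,\theta)=\zeta(\beta\theta)\cos(\theta-x)+\psi(\theta).
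\]
We show that the wave carries the neurons up the slope $\psi$. Put $\omega=\eta_*/8$ and $\varphi=\theta-\omega t$. Since $-1\le\sigma\le11$ and $Y_t=-2$, we have $2\le r_t\le26$. The drift in \eqref{eq:mf} is $\eta b$, where $b=-\beta\theta-r_t\partial_\theta\sigma$. For $\beta\le1/2$, we have $|\partial_\theta\sigma|\le2$, and
\begin{equation}\label{eq:drift}
b\ge-\beta\theta-52\ \text{ everywhere},\qquad b\ge\tfrac12\ \text{ if }\beta\theta\le\tfrac14\text{ and }\sin\varphi\ge\tfrac12 .
\end{equation}
The second bound follows from the first when $\beta\theta\le-53$. Otherwise, use $b=-\beta\theta+r_t(\sin\varphi-\psi')$.

Let $q(\varphi)$ be the multiple of $e^{\sin\varphi/(8\beta)}$ that has mean one over a period. Laplace's method gives $q\le c_1\beta^{-1/2}e^{(\sin\varphi-1)/(8\beta)}$. Also $\beta|q'|\le q/8$, and $\beta q\le1/8$ for small $\beta$. Define
\[
J(t,\theta)=\exp\Big(-\omega t-\int_0^{\theta-\omega t}q(\varphi)\,d\varphi\Big),\qquad\text{so that}\qquad e^{-\theta-2\pi}\le J\le e^{-\theta+2\pi}.
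\]
For $8\omega\le\eta\le8\omega e^{1/(25\beta)}$, the generator $\cG=\partial_t+\eta b\,\partial_\theta+\eta\beta\,\partial_\theta^2$ satisfies
\[
\cG J=-J\Big[\omega+\eta q\Big(b-\frac\omega\eta+\frac{\beta q'}q-\beta q\Big)\Big]\le-J\big[\omega+\eta q(b-\tfrac38)\big].
\]
We apply \eqref{eq:drift} in three regions.
\begin{itemize}
\item If $\beta\theta\le\frac14$ and $\sin\varphi\ge\frac12$, then $\cG J\le-\omega J$.
\item If $\beta\theta\le\frac14$ and $\sin\varphi<\frac12$, then $b\ge-53$ and $\eta q\le c_1\omega\beta^{-1/2}e^{1/(25\beta)-1/(16\beta)}$. Hence $\cG J\le-\omega J/2$ for small $\beta$.
\item If $\beta\theta>\frac14$, then $\cG J\le-\omega J+\eta q(\beta\theta+53)e^{2\pi-\theta}\le-\omega J+\omega\epsilon_\beta$, where $\epsilon_\beta=c_1\beta^{-1/2}e^{1/(25\beta)-1/(4\beta)}$.
\end{itemize}
The variable $\theta^\eta_t$ is again Gaussian up to a bounded term, so we may take expectations in It\^o's formula. This gives $\E J(t,\theta^\eta_t)\le c_1e^{-\omega t/2}+2\epsilon_\beta$. By Markov's inequality, $\mathbb P(\theta^\eta_t\le100)\le1/5$ for $\beta\le\beta_0$ and $t\ge c_0/\eta_*$. At least half of the neurons have such a rate $\eta$, so $\ang{\rho_t,\sigma(X_t,\cdot)}\ge-1+10\cdot\frac12\cdot\frac45=3$. The learner's loss is thus at least $25$. On the other hand, $|\ang{\gamma,\sigma(X_t,\cdot)}|\le1+10\gamma([3,\infty))<1.1$, so $F(\gamma,Z_t)<10$.
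\end{proof}

\subsection{Zero-sum games}
\begin{proof}[{\bf Proof of Theorem \ref{thm:game}}]
Well-posedness follows as in Proposition \ref{prop:wellposed}, with the pair of potential paths $(V,V')$, in the uniform $C^1$ norm, in place of $r$. The map that defines an equilibrium is weakly continuous on the compact convex set of pairs of probability measures with densities at most $e^{2M_0}$, and it preserves this set. Schauder's theorem gives an equilibrium $\nu=\mu[V^*]$, $\nu'=\mu[V'^*]$. Its uniqueness will follow from the convergence.

Let $\delta^\eta$ and $\delta'^\eta$ be the densities of $\rho^\eta_t-\nu$ and $\rho'^\eta_t-\nu'$. Define
\[
H(t)=\int\big[\KL(\rho^\eta_t\|\nu)+\KL(\rho'^\eta_t\|\nu')\big]p(d\eta),\qquad Q(t)=\int\frac{\|\delta^\eta\|^2+\|\delta'^\eta\|^2}\eta\,p(d\eta).
\]
Because the game is zero-sum, $\ang{\rho_t-\nu,V_t-V^*}+\ang{\rho_t'-\nu',V_t'-V'^*}=0$. Apply \eqref{eq:averaged} to both players on $[t,T]$, add the results using \eqref{eq:gibbs}, and let $T\to\infty$. We obtain
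\begin{equation}\label{eq:HQ}
\int_t^\infty H(s)\,ds\le C_0Q(t).
\end{equation}

Next, $\dot\delta^\eta=-\eta\nabla^*\big(\nabla\delta^\eta+\delta^\eta\nabla V+m^*\nabla(V-V^*)\big)$. Testing with $\delta^\eta$ and using \eqref{eq:nash} gives
\[
\frac1\eta\frac d{dt}\|\delta^\eta\|^2\le-\|\delta^\eta\|^2+C\|\delta^\eta\|_{L^1}^2+C\|\nabla(V-V^*)\|_\infty^2 .
\]
By Pinsker's inequality, $\|\delta^\eta\|^2_{L^1}\le2\KL(\rho_t^\eta\|\nu)$ and $\|\nabla(V-V^*)\|_\infty^2\le2M_1^2H$. The same holds for the second player. Hence $\dot Q\le-\eta_-Q+C'H$ for a constant $C'\le\Lambda^c$.

By \eqref{eq:HQ}, the function $L=Q+C'\int_t^\infty H\,ds$ satisfies $Q\le L\le CQ$. It also satisfies $\dot L\le-\eta_-Q\le-\eta_-L/C$. With $A=\|h_0\|+\|h_0'\|$, this gives $Q(t)\le CA^2\eta_-^{-1}e^{-\eta_-t/C''}$ for some $C''\le\Lambda^c$. For any $\bar\eta\ge\eta_-$, part 3 of Lemma \ref{lem:mixing} yields
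\[
\int\big(\|\delta^\eta\|^2+\|\delta'^\eta\|^2\big)p(d\eta)\le\bar\eta\,Q(t)+CA^2(\eta_-/\bar\eta)^a .
\]
Choose $\bar\eta=\eta_-e^{\eta_-t/(2C'')}$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs of Section \ref{sec:particle}}

In normalized units, $\eta_+\le1$. Unrolling \eqref{eq:sgd} shows that, given the rates, $\theta^i_k$ is a centered Gaussian vector of covariance at most $2I_d$ plus a vector of norm at most $M_1$. The same is true of a solution of \eqref{eq:linear} started from $\gamma$. In both cases, the expected norm is at most $\sqrt{2d}+M_1$.

Let $(\theta_s)$ solve \eqref{eq:linear} from a point $\theta$, with rate $\eta\le1$ and a constant potential $\bar V\in\cV$. Variation of constants gives
\begin{equation}\label{eq:move}
\E|\theta_s-\theta|\le\eta(|\theta|+M_1)+\sqrt{2d\eta},\qquad 0\le s\le1 .
\end{equation}
For $V\in\cV$, let $\theta^+=\theta-\eta[\theta+\nabla V(\theta)]+\sqrt{2\eta}B_1$ be one step of the iteration. Then
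\[
\theta^+-\theta_1=\eta\int_0^1\big[\theta_s-\theta+\nabla\bar V(\theta_s)-\nabla V(\theta)\big]ds .
\]
For every Lipschitz $u$, it follows that
\begin{equation}\label{eq:onestep}
\big|\E u(\theta^+)-P^{\eta,\bar V}_{0,1}u(\theta)\big|\le\eta\Lip(u)\Big[C\sqrt\eta\,\big(\sqrt d+|\theta|\big)+\|\nabla V-\nabla\bar V\|_\infty\Big].
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{thm:particle}}]
Condition on the data. Let $V_t=r_k\sigma(X_k,\cdot)$ for $t\in[k,k+1)$, where $r_k$ is the residual of the finite network. For each realization of this path, define $\rho^\eta_t=\gamma P^{\eta,V}_{0,t}$ and $\rho_t=\int\rho_t^\eta\,p(d\eta)$. Fix a round $j$, put $f=C_\ell\,\sigma(X_j,\cdot)\in\cV$, and let
\[
e_j=\sup_{t\in[j,j+1]}\Big|\frac1N\sum_{i=1}^Nf(\theta^i_j)-\ang{\rho_t,f}\Big| .
\]
We claim that
\begin{equation}\label{eq:shadow}
\E e_j\le C\Big(\sqrt{d\eta_+}+\frac{\log N}{\sqrt{N\eta_-}}\Big).
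\end{equation}
This implies the theorem. Indeed, $\ell$ is convex and relative entropy is nonnegative, so for $t\in[j,j+1)$ and every $\nu$,
\[
\ell(\hat Y_j,Y_j)-F(\nu,Z_j)\le r_j\hat Y_j-\Phi(\nu,V_t)\le e_j+\int\Phi(\rho^\eta_t,V_t)\,p(d\eta)-\Phi(\nu,V_t).
\]
Integrate over $[0,T]$, apply \eqref{eq:linregret} to each realization, and take expectations.

In proving \eqref{eq:shadow}, we may assume $N\eta_-\ge1$, since $e_j\le2M_0$. Then $\sqrt d/N\le\sqrt{d\eta_+}$.

{\bf Step 1: A finite set of residual sequences}. Choose an integer $L\le C\log N/\eta_-$ so large that the factor in part 1 of Lemma \ref{lem:mixing} is at most $1/N$ when $\eta\ge\eta_-$ and $t-s=L$. Let $j_0=(j-L)_+$. Consider the deterministic sequences $\bar r=(\bar r_k)_{j_0\le k<j}$ with values in $\frac{C_\ell}N\mathbb Z\cap[-C_\ell,C_\ell]$. There are at most $(2N+1)^L$ of them. Each defines a potential path $\bar V$ on $[j_0,j)$ and deterministic functions $u^\eta_k=P^{\eta,\bar V}_{k,j}f$. By Lemma \ref{lem:mixing}, $\Lip(u^\eta_k)\le l^\eta_k:=Ce^{-\eta(j-k)/C}$. Since $\eta\le1$,
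\begin{equation}\label{eq:sums}
\sum_{k=j_0}^{j}\eta\big(l^\eta_k+(l^\eta_k)^2\big)\le C .
\end{equation}

{\bf Step 2: Fluctuations}. Let $\mathcal F_k$ be generated by the rates and by all parameters up to round $k$. For fixed $\bar r$, set
\begin{align*}
A(\bar r)={}&\frac1N\sum_iu^{\eta^i}_{j_0}(\theta^i_0)-\int\ang{\gamma,u^\eta_{j_0}}\,p(d\eta)\\
&+\frac1N\sum_i\sum_{k=j_0}^{j-1}\Big(u^{\eta^i}_{k+1}(\theta^i_{k+1})-\E\big[u^{\eta^i}_{k+1}(\theta^i_{k+1})\,\big|\,\mathcal F_k\big]\Big).
\end{align*}
The first line is a centered average of independent variables bounded by $M_0$. Given $\mathcal F_k$, the terms of the second line with index $k$ are independent over $i$. Each is a centered function of $\xi^i_k$ with Lipschitz constant at most $\sqrt{2\eta^i}\,l^{\eta^i}_{k+1}$. Gaussian concentration, \eqref{eq:sums} and Hoeffding's lemma give $\E e^{sA(\bar r)}\le e^{Cs^2/N}$ for all real $s$. Therefore
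\[
\E\max_{\bar r}|A(\bar r)|\le C\sqrt{\frac{L\log(2N+1)}N}\le\frac{C\log N}{\sqrt{N\eta_-}} .
\]

{\bf Step 3: Bias}. Since $u_j^\eta=f$, telescoping gives, for every $\bar r$,
\[
\frac1N\sum_if(\theta^i_j)-\int\ang{\gamma,u^\eta_{j_0}}\,p(d\eta)=A(\bar r)+\frac1N\sum_i\Big[u^{\eta^i}_{j_0}(\theta^i_{j_0})-u^{\eta^i}_{j_0}(\theta^i_0)+\sum_{k=j_0}^{j-1}b^i_k\Big],
\]
where $b^i_k=\E[u^{\eta^i}_{k+1}(\theta^i_{k+1})\,|\,\mathcal F_k]-u^{\eta^i}_k(\theta^i_k)$. The residual $r_k$ is $\mathcal F_k$-measurable, so \eqref{eq:onestep} yields
\[
|b^i_k|\le\eta^i\,l^{\eta^i}_{k+1}\Big[C\sqrt{\eta_+}\big(\sqrt d+|\theta^i_k|\big)+M_1|r_k-\bar r_k|/C_\ell\Big].
\]
These relations hold almost surely for all $\bar r$ at once. We now choose $\bar r$, depending on the realization, so that $|r_k-\bar r_k|\le C_\ell/N$ for all $k$. By \eqref{eq:sums} and the moment bound, $\E\sum_k|b^i_k|\le C(\sqrt{d\eta_+}+1/N)$. The difference $u^{\eta^i}_{j_0}(\theta^i_{j_0})-u^{\eta^i}_{j_0}(\theta^i_0)$ vanishes if $j_0=0$. Otherwise, its expected absolute value is at most $C\sqrt d/N$, by the choice of $L$.

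For the same reason, $|\ang{\rho^\eta_{j_0}-\gamma,u^\eta_{j_0}}|\le C\sqrt d/N$. Part 2 of Lemma \ref{lem:mixing} gives $|\ang{\rho^\eta_j,f}-\ang{\rho^\eta_{j_0},u^\eta_{j_0}}|\le C/N$. Finally, \eqref{eq:move} gives $|\ang{\rho^\eta_t-\rho^\eta_j,f}|\le C\sqrt{d\eta_+}$ for $t\in[j,j+1]$. Adding these estimates proves \eqref{eq:shadow}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:single}}]
The potential path $V_t=f_{\lfloor t\rfloor}$ is now deterministic. Telescope as in Step 3 above, with $N=1$, $j_0=0$, $\bar V=V$ and $f=f_j$. The term $A$ has expectation zero. Hence $|\E f_j(\theta_j)-\ang{\rho_t,f_j}|\le C\sqrt{d\eta_+}$ for $t\in[j,j+1]$. Combine this with \eqref{eq:linregret} and return to the original units. For every $\nu$,
\[
\E\sum_{k<T}f_k(\theta_k)\le\sum_{k<T}\ang{\nu,f_k}+\beta T\KL(\nu\|\gamma)+C\beta\Delta_T .
\]
Take $\nu=\mathcal N(\vartheta,s^2I_d)$ with $s^2=\beta/(\lambda+C_2)$. Then $\ang{\nu,f_k}\le f_k(\vartheta)+C_2ds^2/2$, and
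\[
\beta\KL(\nu\|\gamma)=\frac\lambda2\big(|\vartheta|^2+ds^2\big)-\frac{\beta d}2+\frac{\beta d}2\log\Big(1+\frac{C_2}\lambda\Big).
\]
Since $(\lambda+C_2)s^2=\beta$, the stated bound follows.
\end{proof}

\end{document}
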